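# The Four-Parameter SSOR-Like Method with Complex Parameters for Indefinite Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** With real parameters, the four-parameter SSOR-like method for augmented systems diverges when the preconditioned Schur complement $J$ has a real spectrum containing both signs. We allow complex parameters. For any nonsingular $J$, convergent parameters exist if and only if some $\nu\ne0$ lies outside the convex hull of the spectrum of $J$ while $1/\nu$ lies outside that of $J^{-1}$. Every real spectrum passes this test. For a real indefinite spectrum whose negative and positive parts span intervals symmetric about the origin, we find the optimal convergence factor and all optimal parameters in closed form. Without this symmetry, we find the sharp asymptotic form of the optimal factor when the inner end points are small compared with the outer ones.

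**Key words:** augmented system, SSOR-like method, complex parameters, optimal convergence factor.

## 1. Introduction

We are concerned with the augmented system
$$\begin{pmatrix}A&B\\B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}$$
where $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$, and both $A$ and $B^TA^{-1}B$ are nonsingular. Given a nonsingular $Q\in\mathbb R^{n\times n}$, put $J=Q^{-1}B^TA^{-1}B$.

Relaxation methods for (1.1) include the SOR-like method [4], the two-parameter GSOR method [1], the five-parameter GMPSD method [6] and the four-parameter SSOR-like method of Wang and Huang [10]. Two limitations are known.

- For symmetric positive definite $A$ and $Q$, the last three methods have the same optimal convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the ratio of the extreme eigenvalues of $J$. The additional parameters gain nothing.
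- By [10, Theorem 3.1], a real spectrum of $J$ must have one sign for the method to converge. For symmetric positive definite $A$, this excludes every symmetric indefinite $Q$. Wathen [11] proves a related inertia obstruction for Hermitian splittings.

Both statements concern real parameters. We ask which spectra the method of [10] can handle when its parameters are complex, and how fast it then converges.

Theorem 3.1 answers the first question for every spectrum. In particular, the method can converge for every real indefinite spectrum, whereas GSOR diverges there for all complex parameters. Suppose that the negative and positive eigenvalues span $[\mu_1,\mu_2]$ and $[\mu_3,\mu_4]$. If these intervals are mirror images and $\kappa=\mu_4/\mu_3>1$, Theorem 4.1 shows that the optimal factor is
$$\rho_*(\kappa)=\frac{(1+g)^2\sqrt{1-g+g^2}}{\sqrt2\,(1+g^2)^{3/2}},\qquad g=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2/3}.\tag{1.2}$$
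For other intervals we have no closed form. Theorem 4.2 shows that the optimal factor is $1-(\frac8{27}+o(1))\frac{\mu_2\mu_3}{\mu_1\mu_4}$ when both inner end points are small compared with both outer ones.

The closest earlier results come from bilinear games. The characteristic polynomial of the optimistic gradient method is a one-parameter special case of ours, taken on an imaginary spectrum. After multiplication by $i$, its known convergence already gives some convergent parameters for real spectra. Zhang and Yu [12] and de Montbrun and Renault [2] found the best factor in that subfamily, which behaves like $1-1/(6\kappa^2)$. We optimize over the whole complex family, and (1.2) behaves like $1-8/(27\kappa^2)$. The method remains slower than MINRES, whose factor per step on such intervals is at most $\sqrt{(\kappa-1)/(\kappa+1)}$ [3].

Describing a stationary method by a rational map is classical [5,7], as are the Schur–Cohn and Hermite–Biehler criteria [9]. The convexity used for Theorem 3.1 is related to the $\mathbb C$-convexity of the symmetrized bidisc [8].

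Section 2 recalls the method. Section 3 treats convergence, Section 4 treats the optimal convergence factor, and Section 5 gives examples.

Below, $\rho(\cdot)$ is the spectral radius and $\Sigma$ is the spectrum of $J$. We write $\Sigma^{-1}=\{1/\mu:\mu\in\Sigma\}$. The least and greatest moduli in $\Sigma$ are $\mu_{\min}$ and $\mu_{\max}$, and $\kappa=\mu_{\max}/\mu_{\min}$.

## 2. The SSOR-Like Method with Complex Parameters

The method of [10] is
$$\begin{cases}y_{k+1}=y_k+Q^{-1}B^T(\upsilon x_k-\delta A^{-1}By_k+\delta A^{-1}b)-(\delta+\upsilon)Q^{-1}q,\\ x_{k+1}=(1-\omega)x_k-A^{-1}\{B[(\omega-\gamma)y_k+\gamma y_{k+1}]-\omega b\}.\end{cases}\tag{2.1}$$
We take $\omega,\delta,\gamma,\upsilon\in\mathbb C$ with $\omega(\delta+\upsilon)\neq0$. Let $H$ be the iteration matrix, so that convergence means $\rho(H)<1$. Put
$$\xi=\upsilon\gamma+\delta,\qquad \eta=\omega(\delta+\upsilon).$$
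Every triple $(\omega,\xi,\eta)$ with $\omega\eta\ne0$ occurs, through
$$\delta=c,\qquad\upsilon=\eta/\omega-c,\qquad\gamma=(\xi-c)/\upsilon,\qquad c\ne\eta/\omega.\tag{2.2}$$
Define $p_0(\lambda)=(\lambda-1)(\lambda-1+\omega)$, $p_\infty(\lambda)=\xi(\lambda-1)+\eta$ and
$$p_\mu=p_0+\mu p_\infty=\lambda^2+a_1\lambda+a_0,\qquad a_1=\omega-2+\xi\mu,\quad a_0=1-\omega+(\eta-\xi)\mu.$$
Let $r(\mu)$ be the largest modulus of a zero of $p_\mu$. The next lemma restates [10, Lemmas 3.1 and 3.3] under our assumptions.

**Lemma 2.1.** *We have $\det(\lambda I-H)=(\lambda-1+\omega)^{m-n}\prod_\mu p_\mu(\lambda)$, where $\mu$ runs over the eigenvalues of $J$ with multiplicity.*

*Proof.* The space $\mathbb C^m$ is the direct sum of the null space of $B^T$ and the range of $A^{-1}B$. If $B^Tx=0$, then $H$ multiplies $(x,0)$ by $1-\omega$. On vectors $(A^{-1}Bu,y)$ it acts, in the coordinates $(u,y)$, as
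$$\begin{pmatrix}(1-\omega)I-\gamma\upsilon J&-\omega I+\gamma\delta J\\ \upsilon J&I-\delta J\end{pmatrix}.$$
Triangularizing $J$ gives the formula. ∎

GSOR corresponds to $\delta=0$ and $\gamma=\omega$, so it has $\xi=\eta$. All the optimal parameters of [10, Theorem 4.1] also have $\xi=\eta$. The optimistic gradient method has $\omega=1$ and $\xi=2\eta$.

## 3. The Convergence Analysis

**Theorem 3.1.** *The method (2.1) converges for some complex parameters if and only if there is $\nu\in\mathbb C\setminus\{0\}$ such that*
$$\nu\notin\operatorname{conv}\Sigma,\qquad 1/\nu\notin\operatorname{conv}\Sigma^{-1}.\tag{3.1}$$

**Corollary 3.1.** *(i) Convergent parameters exist if $\Sigma$ lies in a closed half-plane bounded by a line through $0$. In particular, they exist if $\Sigma$ is real.*

*(ii) If $0\in\operatorname{conv}\Sigma$, no complex parameters with $\xi=\eta$ give convergence.*

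Condition (3.1) can fail. If $\Sigma$ consists of the cube roots of $8$ and of $1/8$, both convex hulls contain the closed unit disc.

We call $\Sigma$ *indefinite* if it is real and contains both signs. Then $\mu_1\le\mu_2<0$ denote the extreme negative eigenvalues, and $0<\mu_3\le\mu_4$ the extreme positive ones. Put
$$\Phi(\omega,\xi,\eta)=\max_{1\le j\le4}r(\mu_j).$$

**Theorem 3.2.** *Let $\Sigma$ be indefinite. Then (2.1) converges if and only if*
$$|a_1-\bar a_1a_0|<1-|a_0|^2\tag{3.2}$$
*holds at $\mu_1,\dots,\mu_4$. In that case $\rho(H)=\Phi$, $|1-\omega|\le\Phi$, and $r\le\Phi$ on $[\mu_1,\mu_2]\cup[\mu_3,\mu_4]$.*

Thus the distinction between $m=n$ and $m>n$ in [10, Theorem 3.1] disappears for indefinite spectra. The proofs use two elementary lemmas.

**Lemma 3.1.** *Let $R>0$ and let $\lambda_1,\lambda_2$ be the zeros of $p_\mu$. Then*
$$\begin{aligned}\Delta_R(\mu)&:=(R^4-|a_0|^2)^2-R^2|R^2a_1-\bar a_1a_0|^2\\&=(R^2-|\lambda_1|^2)(R^2-|\lambda_2|^2)\,|R^2-\lambda_1\bar\lambda_2|^2.\end{aligned}$$
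*For real $\mu$ this is a real polynomial of degree at most four. Any real $\mu$ with $|\lambda_1|=|\lambda_2|=R$ is a multiple zero of it. For complex $\mu$, the inequality $r(\mu)<1$ is equivalent to (3.2).*

*Proof.* The identity follows from $a_0=\lambda_1\lambda_2$ and
$$R^2a_1-\bar a_1a_0=-\lambda_1(R^2-|\lambda_2|^2)-\lambda_2(R^2-|\lambda_1|^2).$$
If both zeros have modulus $R$, both squared expressions in the definition of $\Delta_R$ vanish. Finally, (3.2) says that $|a_0|<1$ and $\Delta_1(\mu)>0$. ∎

It is convenient to pass to a half-plane. Let $\Lambda(z)=(c_1z+c_2)/(c_3z+c_4)$ map the upper half-plane onto $\{|\lambda|>R\}\cup\{\infty\}$. The *transform* of a polynomial $p$ of degree at most two is $(c_3z+c_4)^2p(\Lambda(z))$. Missing zeros are counted at $\infty$.

Call $f=f_0+f_1z+f_2z^2$ *stable* if both its zeros lie in the open lower half-plane. For real $x$ put
$$W[f](x)=\operatorname{Im}\big(f(x)\overline{f'(x)}\big)=w_0+w_1x+w_2x^2,$$
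so that
$$w_0=\operatorname{Im}(f_0\bar f_1),\qquad w_1=2\operatorname{Im}(f_0\bar f_2),\qquad w_2=\operatorname{Im}(f_1\bar f_2).$$
Write $\operatorname{disc}W=w_1^2-4w_0w_2$. If $\Lambda$ is composed with a real Möbius map of determinant one, the chain rule shows that $f$ and $W[f]$ undergo the same substitution as binary quadratic forms.

**Lemma 3.2.** *(i) $f_1w_1=2(f_0w_2+f_2w_0)$.*

*(ii) If $f=f_2(z-z_1)(z-z_2)$ and $y_j=\operatorname{Im}z_j$, then*
$$W[f]=-|f_2|^2\big(y_1|x-z_2|^2+y_2|x-z_1|^2\big),\qquad \operatorname{disc}W[f]=-4|f_2|^4y_1y_2|z_1-\bar z_2|^2.$$
*If $f_2=0$, then $\operatorname{disc}W[f]=0$.*

*(iii) $f$ is stable if and only if $W[f]$ is positive definite, that is, $w_2>0$ and $\operatorname{disc}W[f]<0$.*

*Proof.* Parts (i) and (ii) follow by expansion. By (ii), positive definiteness means $f_2\ne0$, $y_1+y_2<0$ and $y_1y_2>0$. ∎

**Proof of Theorem 3.1.** A finite set has $0$ outside its convex hull exactly when it lies in an open half-plane bounded by a line through $0$. This property is preserved by taking reciprocals.

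Suppose that (2.1) converges. Let $F,G$ be the transforms of $p_0,p_\infty$ with $R=1$. Neither is stable, because $p_0$ vanishes at $1$ and $p_\infty$ has a zero at $\infty$.

Their complex span has real dimension four in a space of real dimension six. It therefore contains a nonzero real polynomial $E$. This $E$ is a multiple of $F+\nu G$ for some $\nu\in\mathbb C$, or of $G$, in which case we put $\nu=\infty$. Since $W[E]=0$, we have $\nu\notin\Sigma$. For the same reason, $W[f+wE]$ is a real affine function of $w\in\mathbb C$ for each fixed $f$. By Lemma 3.2(iii), the set of $w$ for which $f+wE$ is stable is convex.

If $\nu$ is finite, $F+\mu G$ is proportional to $G+w(F+\nu G)$ with $w=1/(\mu-\nu)$. Hence the convex hull of $\{1/(\mu-\nu):\mu\in\Sigma\}$ omits $0$, which gives $\nu\notin\operatorname{conv}\Sigma$. If also $\nu\ne0$, this hull omits $-1/\nu$. As
$$\Big(\frac1{\mu-\nu}+\frac1\nu\Big)^{-1}=\nu^2\Big(\frac1\nu-\frac1\mu\Big),$$
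we obtain (3.1). If $\nu=0$ or $\nu=\infty$, convexity gives $0\notin\operatorname{conv}\Sigma$. Then every sufficiently small nonzero number satisfies (3.1).

Conversely, assume (3.1). Choose $|\chi|=1$ with $\operatorname{Re}\chi(\mu-\nu)>0$ on $\Sigma$, and let $s>0$ be small.

If $\operatorname{Re}\chi\nu\ge0$, then $\operatorname{Re}\chi\mu>0$ on $\Sigma$. The choice $\omega=1$, $\xi=\eta=s\chi$ gives $p_\mu=\lambda(\lambda-1+s\chi\mu)$, and the method converges.

Otherwise take $\xi=s\chi$ and $\omega=-s\chi\nu$, so that $|1-\omega|<1$. For $\eta=0$ the zeros of $p_\mu$ are $1$ and $1-\xi(\mu-\nu)$, and the latter lies in the open unit disc. For small $\eta$ the former becomes
$$1-\frac{\eta}{\xi}\,\frac{\mu}{\mu-\nu}+O(|\eta|^2).$$
By (3.1), the numbers $\mu/(\mu-\nu)$ lie in an open half-plane bounded by a line through $0$. A small $\eta\neq0$ of suitable argument therefore moves all these zeros into the disc. Lemma 2.1 completes the proof. ∎

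**Proof of Corollary 3.1.** (i) If $\operatorname{Re}\chi\mu\ge0$ on $\Sigma$ with $|\chi|=1$, take $\nu=-\bar\chi$.

(ii) If $\xi=\eta$, then $a_0$ is constant. Thus (3.2) defines a convex set of $\mu$, and this set omits $0$. ∎

**Proof of Theorem 3.2.** Necessity follows from Lemmas 2.1 and 3.1. Conversely, let $(\omega,\xi,\eta)\in\mathbb C^3$ satisfy $\Phi<1$. Then $\eta\ne0$, so $r(\mu)\to\infty$ as $|\mu|\to\infty$. Also $r(0)\ge1$.

For all but finitely many $R\in(\Phi,1)$,
$$\Delta_R(0)=(R^2-1)(R^2-|1-\omega|^2)\,|R^2-1+\omega|^2\ne0.$$
By continuity, $r$ takes the value $R$ in each of $(-\infty,\mu_1)$, $(\mu_2,0)$, $(0,\mu_3)$ and $(\mu_4,\infty)$. These four points are all the zeros of $\Delta_R$, and they are simple. Hence $r\neq R$, and so $r<R$, on $[\mu_1,\mu_2]\cup[\mu_3,\mu_4]$.

Since $\Delta_R(\mu_3)>0$, we also get $\Delta_R(0)<0$, that is, $|1-\omega|<R$. Let $R$ decrease to $\Phi$ and apply Lemma 2.1. ∎

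## 4. The Optimal Convergence Factor

Let $\rho_{opt}$ be the infimum of $\rho(H)$ over all admissible complex parameters. For $|\chi|=1$ and $g$ as in (1.2), define
$$\omega^*=\frac{(1-g)(1-g^3)}{(1+g^2)^2},\qquad \xi^*=\frac{\chi\,\omega^*}{\sqrt{\mu_{\min}\mu_{\max}}},\qquad \eta^*=\frac{(1-g)^2}{2(1+g^2)}\,\xi^*.\tag{4.1}$$

**Theorem 4.1.** *Let $\kappa>1$.*

*(i) If $\operatorname{Re}\chi\mu\ge0$ on $\Sigma$, the parameters given by (4.1) and (2.2) satisfy $\rho(H)\le\rho_*(\kappa)<1$. With $\chi=\pm i$ this covers every real spectrum.*

*(ii) If $\Sigma$ is indefinite, $\mu_1=-\mu_4$ and $\mu_2=-\mu_3$, then $\rho_{opt}=\rho_*(\kappa)$. The optimal parameters are exactly those given by (4.1) and (2.2) with $\chi=\pm i$ and $c\in\mathbb C\setminus\{\eta^*/\omega^*\}$.*

**Theorem 4.2.** *Let $\Sigma$ be indefinite and put $\varepsilon=\max\{|\mu_2|,\mu_3\}/\min\{|\mu_1|,\mu_4\}$. As $\varepsilon\to0$,*
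$$1-\rho_{opt}=\frac8{27}\,\frac{\mu_2\mu_3}{\mu_1\mu_4}\,\big(1+O(\sqrt\varepsilon)\big),$$
*with an absolute implied constant.*

Theorem 4.1 also has a consequence in real arithmetic.

**Corollary 4.1.** *Let $A+A^T$ be positive semidefinite, $Q$ symmetric positive definite and $\kappa>1$. The real parameters given by (4.1) and (2.2) with $\chi=1$ and real $c$ satisfy $\rho(H)\le\rho_*(\kappa)$. If $\pm i\mu_{\min},\pm i\mu_{\max}\in\Sigma$, no complex parameters do better.*

We prepare the proofs with four lemmas. In the first two, $\Sigma$ is indefinite with $\mu_1<\mu_2$ and $\mu_3<\mu_4$.

**Lemma 4.1.** *The function $\Phi$ attains its minimum $\rho$ on $\mathbb C^3$, and $\rho=\rho_{opt}\in(0,1)$. At every minimizer, $r(\mu_j)=\rho$ for all four $j$, and $r<\rho$ on $(\mu_1,\mu_2)\cup(\mu_3,\mu_4)$.*

*Proof.* A bound on $\Phi$ bounds the coefficients of $p_{\mu_1}$ and $p_{\mu_2}$, and hence bounds $(\omega,\xi,\eta)$. So the minimum is attained. It is less than $1$ by Corollary 3.1. It is positive, since otherwise $p_\mu=\lambda^2$ for all $\mu$. The proof of Theorem 3.2 gives $\omega\eta\ne0$ and $\rho=\rho_{opt}$.

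Fix a minimizer. A common zero of $p_0$ and $p_\infty$ would have to be $1-\omega$. Then $p_\mu=(\lambda-1+\omega)(\lambda-1+\xi\mu)$, but $|1-\xi\mu|<1$ cannot hold for both signs of $\mu$. Thus $\varphi=-p_0/p_\infty$ is a rational function of degree two.

We claim that $\Delta_\rho\not\equiv0$. Otherwise $r\ge\rho$ on $\mathbb R$, so $r=\rho$ on both intervals by Theorem 3.2. Then $\varphi$ is real at infinitely many points of the circle $|\lambda|=\rho$, and therefore $\varphi(\rho^2/\bar\lambda)=\overline{\varphi(\lambda)}$ identically. Its zeros are then $1,\rho^2$ and its poles are $\infty,0$. So the image of the circle is a connected subset of $\mathbb R\setminus\{0\}$ containing $\mu_2$ and $\mu_3$, which is impossible.

The polynomial $\Delta_\rho$ has a zero in each of $(-\infty,\mu_1]$, $[\mu_2,0)$, $(0,\mu_3]$ and $[\mu_4,\infty)$. These zeros are simple and there are no others. Hence $r<\rho$ on the two open intervals.

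Call $j$ active if $r(\mu_j)=\rho$. For such $j$, Lemma 3.1 shows that $p_{\mu_j}$ has one simple zero $\lambda_j$ on the circle and one zero inside. The $\lambda_j$ are distinct because $\varphi(\lambda_j)=\mu_j$. With $l_j=1/(\lambda_j-1)$, the gradient of $p_{\mu_j}(\lambda_j)$ with respect to $(\omega,\xi,\eta)$ is a nonzero multiple of
$$(1/\mu_j,\,1,\,l_j),\qquad\text{where}\quad \frac1{\mu_j}=-\frac{l_j(\xi+\eta l_j)}{1+\omega l_j}.$$
The rational function on the right has degree two, and its graph meets a line in at most two points. So any three or fewer of these gradients are linearly independent.

If at most three indices were active, the implicit function theorem would give a direction in $\mathbb C^3$ along which each active $\lambda_j$ has derivative $-\lambda_j$. This would decrease $\Phi$. Hence all four are active. ∎

There are $\alpha\in(0,1)$ and a real Möbius substitution
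$$\mu=C\,\frac{t-t_0}{1-t_1t},\qquad C>0,\quad|t_0|,|t_1|<\alpha,\tag{4.2}$$
under which $t=-1/\alpha,-\alpha,\alpha,1/\alpha$ correspond to $\mu_1,\dots,\mu_4$. Indeed, it suffices to match the cross ratios:
$$\frac{4\alpha^2}{(1+\alpha^2)^2}=\frac{(\mu_3-\mu_2)(\mu_4-\mu_1)}{(\mu_3-\mu_1)(\mu_4-\mu_2)}.\tag{4.3}$$

For a minimizer, let $F+tG$ be the transform, with $R=\rho$, of $(1-t_1t)p_0+C(t-t_0)p_\infty$. The points $z_0=\Lambda^{-1}(1)$ and $z_\infty=\Lambda^{-1}(\infty)$ lie in the upper half-plane. They are zeros of $F+t_0G$ and $t_1F+G$, respectively. The map $\rho/\Lambda$ sends them to $\rho$ and $0$ in the unit disc. Their hyperbolic distance $d$ therefore satisfies
$$\rho=\tanh\frac d2=\left|\frac{z_0-z_\infty}{z_0-\bar z_\infty}\right|.\tag{4.4}$$

**Lemma 4.2.** *For every minimizer, $\Lambda$ can be chosen so that*
$$F+tG=(U+\sigma tV)z^2+k(V+tU)z+(\sigma U+tV),\tag{4.5}$$
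*where $U,V\in\mathbb C$, $k\in\mathbb R$, and*
$$0<\sigma<\alpha^2,\qquad k^2=\frac{(1-\sigma^2)^2}{(1-\sigma\alpha^2)(1-\sigma\alpha^{-2})},\qquad N:=k\operatorname{Im}(V\bar U)>0.\tag{4.6}$$
*Moreover, every family of the form (4.5)–(4.6) satisfies, with $h=2(1-\sigma^2)/k$,*
$$\begin{aligned}W[F+tG]&=N\big((1-\sigma t^2)x^2+htx+t^2-\sigma\big),\\ \operatorname{disc}W[F+tG]&=4N^2\sigma(t^2-\alpha^2)(t^2-\alpha^{-2}).\end{aligned}\tag{4.7}$$

*Proof.* For real $t$ write $W[F+tG]=W_0+tW_1+t^2W_2$. By Lemmas 3.2 and 4.1, this form is positive definite at $t=\pm1$, and its discriminant vanishes at $\pm\alpha,\pm1/\alpha$. The discriminant is therefore $K(t^2-\alpha^2)(t^2-\alpha^{-2})$ with $K>0$.

Comparing coefficients gives $\operatorname{disc}W_0=\operatorname{disc}W_2=K$. It also shows that $W_1$ is orthogonal to $W_0$ and $W_2$ for the bilinear form associated with $\operatorname{disc}$.

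The form $W_0+W_2$ is the mean of the forms at $t=\pm1$, so it is positive definite. A real substitution of determinant one makes it a multiple of $1+x^2$ and removes the linear term of $W_0$. Equality of the discriminants then gives
$$W_0=Nx^2+N',\qquad W_2=N'x^2+N,\qquad N+N'>0>NN'.$$
After the substitution $z\mapsto-1/z$ if necessary, $N>0$ and $N'=-\sigma N$ with $0<\sigma<1$.

Since $W_0,W_2$ span the even quadratics, $W_1=Nhx$ for a real $h$. This is the first line of (4.7). The known zeros of the discriminant give
$$h^2=4(1-\sigma\alpha^2)(1-\sigma\alpha^{-2}).\tag{4.8}$$
Now compare powers of $t$ in Lemma 3.2(i). For the coefficients of $F$ and $G$ we get
$$F_0=\sigma F_2,\quad G_2=\sigma G_0,\quad hF_1=2(1-\sigma^2)G_0,\quad hG_1=2(1-\sigma^2)F_2.$$
As $\operatorname{Im}(F_1\bar F_2)=N>0$, we have $F_2\ne0$ and hence $h\ne0$. Then $\sigma<\alpha^2$ by (4.8). Taking $U=F_2$, $V=G_0$ and $k=2(1-\sigma^2)/h$ proves (4.5)–(4.6). The last assertion follows by direct substitution. ∎

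The next inequality shows that, for a symmetric spectrum, an unsymmetric position of $z_0$ and $z_\infty$ never helps.

**Lemma 4.3.** *Let $v>0$ and $\sinh u\ge1$. Let $s_j=x_j+iy_j$, $j=1,2$, satisfy $x_j>0$, $|y_j|<\pi/2$ and $\sinh s_1\sinh s_2=\sinh^2u$. Then the hyperbolic distance $d$ between $ie^{-v-s_1}$ and $ie^{v+s_2}$ is at least $2(u+v)$. Equality requires $s_1=s_2=u$.*

*Proof.* Put
$$X_j=\frac{\sinh x_j}{\cos y_j},\qquad Y_j=\tan y_j,\qquad Z_j=\frac{\cosh x_j}{\cos y_j}.$$
The distance formula in the upper half-plane gives
$$\begin{aligned}\cosh d&=\frac{\cosh(2v+x_1+x_2)+\sin y_1\sin y_2}{\cos y_1\cos y_2}\\&=(Z_1Z_2+X_1X_2)\cosh2v+(X_1Z_2+X_2Z_1)\sinh2v+Y_1Y_2.\end{aligned}$$
Since $Z_j^2=1+X_j^2+Y_j^2$, the Cauchy–Schwarz inequality gives $Z_1Z_2\ge1+P+|Y_1Y_2|$, where $P=X_1X_2$. With the arithmetic–geometric mean inequality, this yields
$$\cosh d\ge(1+2P)\cosh2v+2\sqrt{P(1+P)}\,\sinh2v.\tag{4.9}$$
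The right side increases with $P$ and equals $\cosh(2u+2v)$ at $P=\sinh^2u$. It remains to show that $P\ge\sinh^2u$.

Write $\sinh s_1=e^{l_1+i\theta}$ and $\sinh s_2=e^{l_2-i\theta}$, with $l_j$ real and $|\theta|<\pi/2$. Then
$$\sinh x_j\cos y_j=e^{l_j}\cos\theta,\qquad \sinh^2x_j-\cos^2y_j=e^{2l_j}-1.$$
Division gives $X_j-1/X_j=2\sinh l_j/\cos\theta$. Thus $\log X_j=L(l_j)$, where $L(l)=\operatorname{arsinh}(\sinh l/\cos\theta)$. The function $L$ is odd, and
$$L'(l)=\frac{\cosh l}{\sqrt{\cos^2\theta+\sinh^2l}}\ge1.$$
Since $l_1+l_2=\log\sinh^2u\ge0$, we get $\log P=L(l_1)-L(-l_2)\ge l_1+l_2$, as required.

Equality in (4.9) forces $Y_1Y_2=0$, because $\cosh 2v>1$. Then $\theta=0$ and $y_1=y_2=0$. Equality in the Cauchy–Schwarz inequality gives $X_1=X_2$, so $s_1=s_2=u$. ∎

**Lemma 4.4.** *Let $\kappa>1$, $M=(\kappa+1)^2/(4\kappa)$ and $g_\pm=1\pm g+g^2$. Among all $u,v>0$ with*
$$\sinh^2u\,(\cosh^2v-M)=\sinh^2v\,\cosh^2v,\tag{4.10}$$
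*the sum $u+v$ has a unique minimizer. There $\tanh(u+v)=\rho_*(\kappa)$, and*
$$\begin{aligned}\sinh u&=\frac{\sqrt{1+g^2}}{1-g},&\cosh u&=\frac{\sqrt{2g_-}}{1-g},\\ \sinh v&=\frac{\sqrt2\,g}{(1-g)\sqrt{g_+}},&\cosh v&=\frac{\sqrt{(1+g^2)g_-}}{(1-g)\sqrt{g_+}}.\end{aligned}\tag{4.11}$$

*Proof.* The curve (4.10) is parametrized by $X=\sinh^2u/\cosh^2v\in(1,\infty)$, through
$$\cosh^2v=\frac{MX-1}{X-1},\qquad\cosh^2u=\frac{MX^2-1}{X-1}.\tag{4.12}$$
Differentiation gives
$$\frac{d(u+v)}{dX}=\frac{\psi(X)-\sqrt{M-1}}{2(X-1)\sqrt{X(MX-1)}},\qquad\psi(X)=\frac{MX^2-2MX+1}{\sqrt{MX^2-1}}.$$
The derivative $\psi'$ has the sign of $MX^3-3X+2$, which exceeds $(X-1)^2(X+2)>0$. So any critical point of $u+v$ is its unique global minimizer.

We have $M=(1+g^3)^2/(1-g^3)^2$. For $X=g_+/g_-$ this gives $MX^2=(1+g)^2/(1-g)^2$ and
$$MX^2-2MX+1=\frac{4g^2}{(1-g)^2g_+}=\sqrt{(M-1)(MX^2-1)}.$$
So this $X$ is the critical point, and (4.12) gives (4.11). The addition formulas now yield
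$$\sinh(u+v)=\frac{(1+g)^2\sqrt{g_-}}{(1-g)^2\sqrt{g_+}},\qquad\cosh(u+v)=\frac{\sqrt2\,(1+g^2)^{3/2}}{(1-g)^2\sqrt{g_+}}.$$
Their quotient is (1.2). ∎

**Proof of Theorem 4.1.** (i) Take $u,v$ from (4.11) and put $\rho_*=\tanh(u+v)$. Let $\tau=\chi\mu/\sqrt{\mu_{\min}\mu_{\max}}$ and consider
$$(\zeta-e^{-u-v})(\zeta+e^{u-v})+\tau(1-e^{-u-v}\zeta)(1+e^{u-v}\zeta)=0.\tag{4.13}$$
The map
$$\lambda=\rho_*\,\frac{e^{u+v}+\zeta}{e^{u+v}-\zeta}\tag{4.14}$$
takes $\operatorname{Re}\zeta>0$ onto $\{|\lambda|>\rho_*\}\cup\{\infty\}$. It sends the zeros of the first product in (4.13) to $1$ and $\rho_*\tanh v$, and those of the second to $\infty$ and $\rho_*\tanh u$. It therefore turns (4.13) into
$$(\lambda-1)(\lambda-\rho_*\tanh v)+\frac{\cosh u}{\cosh v\cosh(u+v)}\,\tau\,(\lambda-\rho_*\tanh u)=0.$$
Here the constant is fixed by the solution $\zeta=0$, $\tau=e^{-2v}$, for which $\lambda=\rho_*$. By (4.11),
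$$1-\rho_*\tanh v=\frac{\cosh u}{\cosh v\cosh(u+v)}=\omega^*,\qquad1-\rho_*\tanh u=\frac{(1-g)^2}{2(1+g^2)}.$$
So the equation is $p_\mu(\lambda)=0$ with the parameters (4.1). Also $0<1-\omega^*<\rho_*$.

Let $\mu\in\Sigma$ and $w=(\tau-1)/(\tau+1)$. Since $\operatorname{Re}\tau\ge0$ and $1/\kappa\le|\tau|^2\le\kappa$, we have $|w|\le1$ and
$$(\operatorname{Re}w)^2\le\Big(\frac{|\tau|^2-1}{|\tau|^2+1}\Big)^2\le\frac{M-1}M.$$
By (4.12), $\tanh^2v=(M-1)X/(MX-1)<1<X$. Hence
$$\frac{(\operatorname{Re}w)^2}{\tanh^2v}+\frac{(\operatorname{Im}w)^2}{X}\le\frac{M-1}{M\tanh^2v}+\frac1{MX}=1.\tag{4.15}$$

Suppose that (4.13) has a root with $\operatorname{Re}\zeta>0$. Then $\zeta\ne1$, because $\tau\ne-1$. With $Z=(\zeta+1)/(\zeta-1)$ we have $|Z|>1$, and (4.13) reads
$$w=\tanh v\,\frac{Z+Z^{-1}}2+\sqrt X\,\frac{Z-Z^{-1}}2.$$
This places $w$ on an ellipse centred at $0$ whose real and imaginary semi-axes exceed $\tanh v$ and $\sqrt X$, contrary to (4.15). Hence $r(\mu)\le\rho_*$, and Lemma 2.1 proves (i).

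(ii) Here $\alpha=\kappa^{-1/2}$, $t_0=t_1=0$ and $C=\sqrt{\mu_{\min}\mu_{\max}}$. Take any minimizer of $\Phi$ and apply Lemma 4.2. Define $u,v>0$ by $\sigma=e^{-2v}$ and $\sinh^2u=k^2/(4\sigma)$. Then (4.6) becomes (4.10), and in particular $\sinh u>\cosh v>1$.

Write $z_0=ie^{-v-s_1}$ and $z_\infty=ie^{v+s_2}$ with $|\operatorname{Im}s_j|<\pi/2$. The equations $F(z_0)=G(z_\infty)=0$ become
$$\sinh s_1=\frac{ke^vV}{2iU},\qquad\sinh s_2=\frac{ike^vU}{2V}.$$
Their product is $\sinh^2u$. Both have positive real part because $N>0$, so $\operatorname{Re}s_j>0$. By (4.4) and Lemmas 4.3 and 4.4,
$$\rho_{opt}=\tanh(d/2)\ge\tanh(u+v)\ge\rho_*(\kappa).$$
Part (i) gives equality throughout.

Equality forces (4.11) and $s_1=s_2=u$. Hence $kV/U=i|k|$, so $V/U=\pm i$. With $z=i\zeta$, the equation $F+tG=0$ becomes (4.13) with $\chi=-V/U$. The map $\Lambda$ is determined by $\Lambda(z_0)=1$ and $\Lambda(z_\infty)=\infty$, so it is (4.14). Therefore the minimizer is (4.1) with $\chi=\pm i$.

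Finally, $\upsilon=0$ would give $\xi=\eta/\omega$, whereas $\xi^*\omega^*/\eta^*=2g_+/(1+g^2)>1$. So (2.2) lists all the corresponding quadruples. ∎

**Proof of Corollary 4.1.** If $Jy=\mu y$ and $x=A^{-1}By$, then $\mu\,y^*Qy=x^*A^Tx$. Hence $\operatorname{Re}\mu\ge0$, and Theorem 4.1(i) applies with $\chi=1$. For the lower bound, absorb the factor $i$ into $\xi$ and $\eta$. The minimum of $\Phi$ for the points $\pm\mu_{\min},\pm\mu_{\max}$ is $\rho_*(\kappa)$, by Lemma 4.1 and Theorem 4.1(ii). ∎

**Proof of Theorem 4.2.** We may assume $\varepsilon<1$, so that $\mu_1<\mu_2$ and $\mu_3<\mu_4$. The right side of (4.3) is at most $4\varepsilon$, so $\alpha\le2\sqrt\varepsilon$. Write $\simeq$ and $\lesssim$ for equality and inequality up to a factor $1+O(\alpha)$ with an absolute constant. Put $e_j=\alpha^2-t_j^2$ for $j=0,1$. By (4.2),
$$\frac{\mu_2\mu_3}{\mu_1\mu_4}=\frac{e_0e_1}{(1-\alpha^2t_0^2)(1-\alpha^2t_1^2)}\simeq e_0e_1.\tag{4.16}$$

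*Location of the zeros.* Consider any family (4.5)–(4.6), and put $s=\sigma/\alpha^2\in(0,1)$. Then $k^{-2}\simeq1-s$, $|k|\ge1-\alpha^4$ and $|h|\le2$.

Let $f=F+t_0G$ and $\tilde f(z)=z^2(t_1F+G)(-1/z)$. The polynomial $\tilde f$ is obtained from $f$ by replacing $(U,V,k,t_0)$ with $(V,U,-k,t_1)$, which leaves $N$ unchanged. By (4.7) and Lemma 3.2(ii), each of them has exactly one zero in the upper half-plane. Call these zeros $z_0=x_0+iy_0$ and $\tilde z=\tilde x+i\tilde y$, and put $z_\infty=-1/\tilde z$. The number $\rho$ defined by (4.4) satisfies
$$1-\rho^2=\frac{4y_0\tilde y}{|1+z_0\bar{\tilde z}|^2}.\tag{4.17}$$

The leading coefficient of $W[f]$ is $w_2\simeq N>0$. Thus the other zero of $f$ has imaginary part less than $-y_0$, and Lemma 3.2(ii) gives $W[f](x_0)<0$. By (4.7), $x_0=O(\alpha)$. Likewise $\tilde x=O(\alpha)$.

The discriminant formula in Lemma 3.2(ii) can be written as
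$$y_0\,(w_2+y_0|f_2|^2)\,|f'(x_0)|^2=\tfrac14\operatorname{disc}W[f]\simeq N^2s\,e_0.\tag{4.18}$$
The same formula holds for $\tilde f$ and $\tilde z$, with $e_1$ in place of $e_0$.

*Lower bound for $\rho_{opt}$.* Take the family of a minimizer. By scaling and the symmetry between $f$ and $\tilde f$, we may assume $|V|\le|U|=1$. Then $|f_2|\simeq1$, and
$$|f'(x_0)|\,|f_2|\ge\operatorname{Im}\big(f'(x_0)\bar f_2\big)=w_2.$$
So (4.18) gives $y_0\lesssim se_0/N$. Next,
$$|\tilde f'(\tilde x)|=|2\tilde x(V+\sigma t_1U)-k(U+t_1V)|\simeq|k|,$$
which gives $\tilde y\lesssim Nse_1/k^2$. Finally $|1+z_0\bar{\tilde z}|\ge1-|x_0\tilde x|$. By (4.17),
$$1-\rho_{opt}^2\lesssim4s^2(1-s)\,e_0e_1\le\tfrac{16}{27}\,e_0e_1.$$

*Upper bound for $\rho_{opt}$.* Take $s=2/3$, $U=1$, $V=i$ and $k>0$ in (4.5)–(4.6). Then $N=k\simeq\sqrt3$ and $|f'(x_0)|\simeq|\tilde f'(\tilde x)|\simeq k$. Formula (4.18) first gives $y_0,\tilde y=O(\alpha^2)$, and then $y_0\simeq se_0/k$ and $\tilde y\simeq se_1/k$. By (4.17), $1-\rho^2\simeq\frac{16}{27}e_0e_1$.

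We check that this family comes from (2.1). By (4.7), $F+tG$ is stable for $\alpha<|t|<1/\alpha$. Choose $\Lambda$ with $R=\rho$, $\Lambda(z_0)=1$ and $\Lambda(z_\infty)=\infty$. Then $t_1F+G$ is the transform of a polynomial of degree at most one, and $F+t_0G$ is the transform of a polynomial vanishing at $1$. The latter has degree two, since otherwise the whole family would vanish at $z_\infty$.

After scaling and the substitution (4.2), the family is therefore the transform of $p_\mu$ for some $(\omega,\xi,\eta)$. By continuity $\Phi\le\rho$, so $\rho_{opt}\le\rho$ by Lemma 4.1.

We conclude that $1-\rho_{opt}^2\simeq\frac{16}{27}e_0e_1$. Since then $1+\rho_{opt}\simeq2$, the theorem follows from (4.16). ∎

## 5. Numerical Examples

The values in this section are evaluations of closed formulas. We take $\chi=i$ and $c=0$, and normalize $\mu_{\min}\mu_{\max}=1$. Then
$$\delta^*=0,\qquad\gamma^*=\frac{2(1+g+g^2)}{1+g^2},\qquad\upsilon^*=\frac{i(1-g)^2}{2(1+g^2)},$$
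so only one of the four parameters is nonreal.

**Example 5.1.** Let $A=B=I_4$ and $Q^{-1}=\operatorname{diag}(-\frac97,-\frac79,\frac79,\frac97)$. No real parameters give convergence, and neither does GSOR with complex parameters. Here $\kappa=81/49$ and $g=1/4$, so
$$(\omega^*,\delta^*,\gamma^*,\upsilon^*)=\Big(\frac{189}{289},\,0,\,\frac{42}{17},\,\frac{9i}{34}\Big).$$
The eigenvalues of $578H$ are $515\pm105i$, $335\pm405i$, $263\pm189i$ and $443\pm81i$. The first four have equal modulus, in agreement with Lemma 4.1. They give $\rho(H)^2=8125/9826=\rho_*(\kappa)^2$.

**Example 5.2.** Table 1 lists optimal values under the assumptions of Theorem 4.1(ii). The last column is the best factor for $\omega=1$ and purely imaginary $\xi=2\eta$, computed from the formula in [2,12].

Table 1: Optimal parameters and convergence factors.

| $g$ | $\kappa$ | $\omega^*$ | $\gamma^*$ | $\upsilon^*/i$ | $\rho_{opt}$ | Factor of [2,12] |
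|---|---|---|---|---|---|---|
| 0.25 | 1.653 | 0.65398 | 2.47059 | 0.26471 | 0.90933 | 0.93366 |
| 0.50 | 4.384 | 0.28000 | 2.80000 | 0.10000 | 0.98590 | 0.99124 |
| 0.81 | 40.71 | 0.03246 | 2.97820 | 0.01090 | 0.99982 | 0.99990 |
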